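# The Price of Surrogate Gradients: Convergence Exponents for Continuous Optimizers on Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Spiking neural networks are trained with surrogate gradients, and recent work seeks optimizers that compensate for the resulting noise. We ask how much compensation is possible on smooth convex losses in high dimension. The squared gradient error is adversarial and at most a fraction $\delta\in(0,1)$ of the squared gradient. Our lower bounds cover every deterministic optimizer that depends continuously on its observations, even with unlimited memory and exact loss values. This class includes Adam and AdaS.

Put $b=\arccos(\sqrt\delta)/\pi$. Suppose the error bound holds on average over each epoch of an $N$-step run, and the number of epochs is $\omega(\log N)$ and $N^{o(1)}$. We prove that the optimal rate is $N^{-(1+b)+o(1)}$ for every $\delta$. When the bound holds at every step, the optimal exponent is at least $1+b$ and strictly less than $1+2b$, and it equals $1+b+O(b^2\log(1/b))$ as $\delta\to1$. On quadratics, every exponent below $1+2b$ is attainable. For continuous optimizers, general convex losses are therefore polynomially harder than quadratics at every fixed $\delta\in(0,1)$.

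## 1. Introduction

The spike function has no useful derivative, so spiking neural networks are trained with a substitute for the gradient (Neftci et al., 2019). The forward pass evaluates the loss. The backward pass returns a vector that may be only loosely aligned with an ideal descent direction.

Zhou et al. (2026) argue that this discrepancy, added to the deviations of an adaptive optimizer, holds back Spiking Transformers. They call the effect the *excessive noise problem*, define a measure of parameter-update noise, and design the optimizer AdaS to regulate it. Their convergence analysis, however, assumes true gradients. It leaves open the question behind their work: given the quality of the surrogate, how fast can the best optimizer converge?

Even for smooth convex losses, the published bounds do not answer this. The known lower bound for relative gradient error uses quadratic losses (Vasin & Gasnikov, 2026). That is a natural choice, because quadratics already determine the optimal exponent when gradients are exact.

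We show that, for continuous optimizers, quadratics stop being the hardest case once gradients are inexact. We construct harder losses by a fixed-point argument and analyze them through the Green function of a Markov chain. Our contributions, all for smooth convex losses and dimension-free rates, are as follows:

- **An exact exponent for epoch-averaged noise.** With $\omega(\log N)$ but $N^{o(1)}$ epochs, the optimal exponent of continuous optimizers is $1+b$ for every $\delta\in(0,1)$. As $\delta\downarrow0$ it tends to $3/2$, although it is $2$ at $\delta=0$.
- **A lower bound beyond quadratics for per-step noise.** In the standard relative-error model, we prove a bound for continuous optimizers that no quadratic instance can give, at every $\delta\in(0,1)$. It determines the optimal gain over exponent $1$ to leading order as $\delta\to1$.
- **A matching method.** Momentum with fixed power-law weights attains every exponent below $1+b$. With a different power, it attains every exponent below $1+2b$ on quadratics.

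## 2. Related Work

### 2.1. Surrogate Gradients and Relative Error

Yin et al. (2019) prove that certain straight-through gradients correlate positively with the population gradient in a two-layer model. Relative error is the classical way to quantify such alignment (Polyak, 1987). For gradient descent, Banert et al. (2021) give a bound of order $N^{-(1-\delta)}$, and Vernimmen & Glineur (2025) study worst-case gradient norms.

Lessard et al. (2016) and Gannot (2022) analyze momentum under relative error using robust control. Kornilov et al. (2023) and Vasin et al. (2025) obtain acceleration when the error is small in terms of the accuracy or condition number. Tyurin et al. (2026) retain full acceleration to accuracy $\varepsilon$ when $\sqrt\delta\lesssim(\varepsilon/LR^2)^{1/4}$.

The closest work is that of Vasin & Gasnikov (2026). They use potential theory, quadratic losses and affine oracles to rule out the rate $N^{-2}$ at any fixed positive error. By Theorem 3.4 below, no quadratic construction can rule out an exponent smaller than $1+2b$. Theorem 3.3 does so for continuous optimizers, including all methods with fixed coefficients.

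### 2.2. Tools for Worst-Case Analysis

We use the interpolation conditions and multipliers of performance estimation (Drori & Teboulle, 2014; Taylor et al., 2017). Hidden directions come from the resisting oracles of Nemirovski & Yudin (1983). Our fixed-point step adapts the price argument for market equilibrium (Debreu, 1956).

Testing causality one time cut at a time is the idea behind the distance formula of Arveson (1975). The phase estimate in Appendix A.1 is of the kind introduced by Helson & Szegő (1960). The upper bound uses a multiplier in the class of Zames & Falb (1968) and Willems & Brockett (1968). Fractional gradient dynamics were studied by Hai & Rosenfeld (2019), among others.

## 3. Methodology

### 3.1. Quantitative Definition of Surrogate Noise

Let $f:\mathbb R^d\to\mathbb R$ be convex with an $L$-Lipschitz gradient. Assume it has a minimizer $\theta^*$ within distance $R$ of the initial point $\theta_1$, and put $f^*=f(\theta^*)$. At step $k$, the optimizer receives $f(\theta_k)$ and a surrogate gradient $\tilde g_k$.

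To first order, the parameter-update noise of Zhou et al. (2026) for an update $r$ is $\|r+\eta\nabla f\|^2/(2\eta)$. It equals $\frac\eta2\|\tilde g-\nabla f\|^2$ for the surrogate step $r=-\eta\tilde g$, and $\frac\eta2\|\nabla f\|^2$ for $r=0$. We bound the ratio of these two quantities.

**Definition 3.1 (Noise Ratio).** Divide steps $1,\dots,N$ into $S=\lceil N/w\rceil$ consecutive *epochs* of length $w\le N$, the last possibly shorter. A run is *$(\delta,w)$-admissible* if every epoch $I$ satisfies

$$\sum_{k\in I}\|\tilde g_k-\nabla f(\theta_k)\|^2\le\delta\sum_{k\in I}\|\nabla f(\theta_k)\|^2. \tag{1}$$

The surrogates are otherwise arbitrary. The case $w=1$ is the standard relative-error model. Throughout, $\delta\in(0,1)$ and

$$b=\frac{\arccos\sqrt\delta}{\pi}\in\Big(0,\frac12\Big),\qquad T=\tan\pi b=\sqrt{\frac{1-\delta}{\delta}}.$$

**Definition 3.2 (Continuous Optimizer).** A continuous optimizer is a sequence of continuous maps $\mathcal A_k:(\mathbb R\times\mathbb R^d)^k\to\mathbb R^d$, with

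$$\theta_{k+1}=\mathcal A_k\big(f(\theta_1),\tilde g_1,\dots,f(\theta_k),\tilde g_k\big).$$

Its output is $\theta_{N+1}$. The maps may depend on $N,d,L,R,\delta,w$ and $\theta_1$.

There is no restriction on memory, and updates need not lie in the span of past gradients. Adam, AdamW and AdaS built on them qualify, with their usual positive stabilizing constants and any preset schedules. So do learned optimizers with continuous activations.

### 3.2. The Noise Barrier for Continuous Optimizers

Let $\mathrm B$ denote the beta function. For $0<\sigma<1/2$, define

$$\Psi(\sigma)=\sup_{\rho>1}\ \frac{2\rho^{-\sigma}}{\mathrm B(\sigma,\frac12)}\int_{1/\rho}^1\big(u(1-u)\big)^{-\frac12-\sigma}\,du. \tag{2}$$

Taking $\rho=2$ and applying the duplication and reflection formulas gives

$$\Psi(\sigma)\ge2^{-\sigma}\,\frac{\mathrm B(\frac12-\sigma,\frac12-\sigma)}{\mathrm B(\sigma,\frac12)}=2^\sigma\tan\pi\sigma. \tag{3}$$

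**Theorem 3.3.** *Fix $\kappa\in(b,\frac12)$ and $\sigma\in(0,\frac12)$ with $\Psi(\sigma)>T$. There is $c=c(\delta,\kappa,\sigma)>0$ with the following property. For all $1\le w\le N$, all $d\ge4(N+1)^3$, all $L,R>0$ and every continuous optimizer, there are a loss as in Section 3.1 and a $(\delta,w)$-admissible run such that*

$$\min_{k\le N+1}f(\theta_k)-f^*\ \ge\ \frac{c\,LR^2}{w^{1+\kappa}\,S^{1+2\sigma}}.$$

The proof occupies Appendices A.1–A.3. We attach a price to each convexity constraint and each noise constraint. The convexity prices form the rates of a Markov chain on the steps of the run. For any prices, an estimate on this chain's Green function supplies gradients whose total priced violation is nonpositive, however the optimizer moves. A fixed point in prices and gradients then satisfies all constraints at once.

General convexity enters through the maximum principle for the Green function. Multipliers that are valid only for quadratics need not obey this principle.

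### 3.3. Power-Law Momentum

The matching method replaces exponential averaging by a power-law kernel, damped at a time scale of order $N/\log N$.

---

**Algorithm 1** Power-law momentum

**Require:** initial point $\theta_1$, horizon $N$, smoothness $L$, order $\beta\in(1,2)$, step size $\eta$

1. Set $q=1-3(\log N)/N$.
2. For $k=1,\dots,N$, set
$$\theta_k=\theta_1-\frac\eta L\sum_{m=1}^{k-1}\binom{m+\beta-2}{m-1}q^m\,\tilde g_{k-m}$$
and obtain $\tilde g_k$.
3. Return $\theta_{N+1}=\sum_{k\le N}q^{-k}\theta_k\big/\sum_{k\le N}q^{-k}$.

---

This is a continuous optimizer. It uses no loss values, but it stores all past surrogates.

### 3.4. Convergence Analysis

**Theorem 3.4.** *Fix $\nu\in(0,b)$. Put $\mu=(\cos\pi\nu-\sqrt\delta)/2$ and $\eta=\mu^3/1024$. There are $c_0,C,N_0>0$, depending only on $\delta$ and $\nu$, such that Algorithm 1 satisfies*

$$f(\theta_{N+1})-f^*\le CLR^2\Big(\frac{\log N}{N}\Big)^\beta$$

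*on every $(\delta,w)$-admissible run with $N\ge N_0$ and $w\le c_0N/\log N$, in each of the following cases:*

1. *$\beta=1+\nu$, and $f$ is any loss as in Section 3.1;*
2. *$\beta=1+2\nu$, and $f$ is also quadratic.*

The proof is in Appendix A.4.

Given epoch lengths $w=w(N)$, call $\beta$ *attainable* if continuous optimizers can guarantee $f(\theta_{N+1})-f^*\le CLR^2N^{-\beta}$ on all losses and admissible runs. Here $C$ must be independent of $N,d,L,R$. The *optimal exponent* is the supremum of the attainable $\beta$.

**Corollary 3.5 (Epoch-Averaged Noise).** *If $S/\log N\to\infty$ and $S=N^{o(1)}$, the optimal exponent is exactly*

$$1+\frac{\arccos\sqrt\delta}{\pi}.$$

*Proof.* Theorem 3.4 attains every exponent below $1+b$. By (3), Theorem 3.3 applies with $\sigma=b$. It gives the lower bound $LR^2N^{-1-\kappa-o(1)}$ for every $\kappa\in(b,\frac12)$. ∎

**Corollary 3.6 (Per-Step Noise).** *For $w=1$, the optimal exponent $\beta^*(\delta)$ satisfies*

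$$1+b\ \le\ \beta^*(\delta)\ \le\ 1+2\inf\{\sigma:\Psi(\sigma)>T\}\ <\ 1+2b.$$

*Moreover, $\beta^*(\delta)=1+b+O(b^2\log(1/b))$ as $\delta\to1$.*

*Proof.* The first two inequalities follow from Theorems 3.4 and 3.3. Since $2^b\tan\pi b>T$, continuity and (3) give some $\sigma<b$ with $\Psi(\sigma)>T$.

For the last claim, take $\rho=\sigma^{-2}$ in (2). The integral is at least $\pi-2\arcsin\sigma$, and $\mathrm B(\sigma,\frac12)=\sigma^{-1}(1+O(\sigma))$. Hence

$$\Psi(\sigma)\ge2\pi\sigma\big(1-O(\sigma\log(1/\sigma))\big).$$

Since $T=\pi b+O(b^3)$, for small $b$ we may take $2\sigma=b+Cb^2\log(1/b)$ with $C$ large. ∎

## 4. Comparison of Convergence Exponents

Table 1 collects the results. At $\delta=1/2$, for example, the epoch-averaged exponent is exactly $5/4$. The per-step exponent lies between $1.25$ and $1.46$ (take $\sigma=0.23$ in (3)), while quadratics allow every exponent below $1.5$.

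*Table 1. Optimal exponents for continuous optimizers.*

| Losses | Noise condition | Exponent |
|---|---|---|
| Smooth convex | None (Nesterov, 1983) | $2$ |
| Convex quadratic | Per step, or per epoch as in Corollary 3.5 | At least $1+2b$ |
| Smooth convex | Per step | In $[1+b,\,1+2b)$ |
| Smooth convex | Per step, $\delta\to1$ | $1+b+O(b^2\log(1/b))$ |
| Smooth convex | Per epoch as in Corollary 3.5 | Exactly $1+b$ |

**Weakly Aligned Surrogates.** For $w=1$, condition (1) guarantees cosine similarity at least $\sqrt{1-\delta}=\sin\pi b$ with the true gradient. When this similarity is small, the best gain over exponent $1$ is asymptotically the similarity divided by $\pi$. On quadratics, twice that gain is available.

**Limitations.** We do not determine the per-step exponent exactly for a fixed $\delta$. The lower bound does not cover randomized or discontinuous rules, such as sign updates or backtracking. All results are worst-case statements about smooth convex losses, which are an idealization of spiking network training.

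## 5. Conclusion

On smooth convex losses, the quality of a surrogate gradient limits the convergence exponent of every continuous optimizer. We determined that limit exactly for epoch-averaged noise in the regime of Corollary 3.5. For per-step noise, we determined it to leading order at weak alignment and separated it from the quadratic case at every noise level. The exact per-step exponent remains open, as does the question of whether discontinuous decisions can improve it.

## A. Proofs of Propositions and Theorems

In A.1–A.3, put $n=N+1$. Treat $\{n\}$ as one additional epoch, so there are $S'=S+1$ epochs. Constants $C$ depend only on $\delta,\kappa,\sigma$, which are as in Theorem 3.3.

### A.1. A Growth Estimate

The first proposition isolates the properties of the Green function that we need.

**Proposition A.1.** *Let $\tau_1,\dots,\tau_n\ge0$ be constant on each epoch. For $1\le k\le j\le n$, let $P_k(j)\ge0$ be nonincreasing in $k$, with $P_1(j)=1$. For $l<k\le j$, let $H_k(j,l)\ge0$. Suppose that*

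$$\sum_{j\ge k}\tau_j\Big(\sum_{l<k}H_k(j,l)v_l\Big)^2\le T^2\sum_{l<k}\tau_lv_l^2\quad\text{for all }k,v, \tag{4}$$

$$P_i(j)-P_k(j)\le\sum_{l=i}^{k-1}H_k(j,l)\min\{P_i(l),P_i(j)\}\quad\text{for }i\le k\le j, \tag{5}$$

$$\tau_jP_j(j)\le\lambda\quad\text{for all }j. \tag{6}$$

*Then $\sum_j\tau_j\le C_1\lambda\,w^{1+\kappa}S^{1+2\sigma}$, where $C_1=C_1(\delta,\kappa,\sigma)\ge1$.*

*Proof.* We estimate the growth of $P$ first within an epoch and then across epochs.

**Step 1: A one-dimensional inequality.** Write $(1-z)^{\kappa-1/2}=\sum_{m\ge0}p_mz^m$. The coefficients are positive and decreasing, with $p_m\asymp(m+1)^{-1/2-\kappa}$. In particular, $p\in\ell^2$.

Let $A:\mathbb Z\to[0,\infty)$ be nondecreasing, zero for $y<0$ and constant for $y\ge w$. Define

$$F(y)=\sum_{m\ge1}(p_{m-1}-p_m)\big(A(y+m)-A(y)\big).$$

Let $\|\cdot\|_+$ and $\|\cdot\|_-$ be the $\ell^2$ norms over $y\ge0$ and $y<0$. We claim that

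$$\|F\|_-\le\cot(\pi\kappa)\|F\|_++CA(0),\qquad A(w)\le A(0)+Cw^\kappa\|F\|_+. \tag{7}$$

Put $\xi(x)=A(x+1)-A(x)$ for $x\ge0$, and $\xi(x)=0$ otherwise. Define

$$F^\circ(y)=\sum_{x\ge y}p_{x-y}\xi(x),\qquad F^\bullet(y)=\sum_{x\le y}p_{y-x}\xi(x).$$

Summation by parts gives $F(y)=F^\circ(y)$ for $y\ge0$, and $F(y)=F^\circ(y)+A(0)p_{-1-y}$ for $y<0$.

The Fourier multipliers defining $F^\circ$ and $F^\bullet$ are $(1-e^{\pm i\omega})^{\kappa-1/2}$. They have the same modulus, and their arguments differ by at most $\pi(\frac12-\kappa)$. By Parseval's identity,

$$\|F^\bullet\|=\|F^\circ\|,\qquad\langle F^\circ,F^\bullet\rangle\ge\sin(\pi\kappa)\|F^\circ\|^2.$$

Since $F^\bullet$ vanishes for $y<0$, we obtain $\|F^\circ\|_+\ge\sin(\pi\kappa)\|F^\circ\|$. Thus $\|F^\circ\|_-\le\cot(\pi\kappa)\|F\|_+$, which proves the first claim.

For $-w\le y<0$, we have $F^\circ(y)\ge p_{2w}(A(w)-A(0))$. Hence $A(w)-A(0)\le Cw^\kappa\|F^\circ\|_-$, which proves the second.

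**Step 2: Growth within an epoch.** Let $I$ be an epoch with first index $i_0$ and common weight $\tau>0$. For $j\in I$, set $A_j(y)=P_{\max(j-y,i_0)}(j)$ for $y\ge0$, and $A_j(y)=0$ for $y<0$. Let $F_j$ be the corresponding function from Step 1.

For $i_0<k\le j$, apply (5) with $i=\max(k-m,i_0)$. Multiply by $p_{m-1}-p_m$ and sum over $m$ to obtain

$$0\le F_j(j-k)\le\sum_{l=i_0}^{k-1}H_k(j,l)F_l(l-k).$$

Also, $F_j(y)=0$ for $y\ge j-i_0$. Applying (4) and summing over $k$ therefore gives

$$X^2:=\sum_{j\in I}\|F_j\|_+^2\le T^2\sum_{j\in I}\|F_j\|_-^2.$$

By (6) and (7), $X\le T\cot(\pi\kappa)X+C\sqrt w\,\lambda/\tau$. Since $\kappa>b$, we have $T\cot\pi\kappa<1$, so $X\le C\sqrt w\,\lambda/\tau$. The second part of (7) and Cauchy–Schwarz now yield

$$\sum_{j\in I}\tau_jP_{i_0}(j)\le C\lambda w^{1+\kappa}. \tag{8}$$

This also holds when $\tau=0$.

**Step 3: Growth over a bounded number of epochs.** Let $k_t$ be the first index of epoch $t$, and let $t(j)$ be the epoch containing $j$. For real $y\ge0$, set

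$$a_j(y)=P_{k_{\max(t(j)-\lfloor y\rfloor,\,1)}}(j),\qquad\bar a(y)=\sum_j\tau_ja_j(y),$$

and put $a_j(y)=0$ for $y<0$. These functions are nondecreasing, and

$$\bar a(0)\le CS'\lambda w^{1+\kappa},\qquad\bar a(y)=\sum_j\tau_j\quad(y\ge S'). \tag{9}$$

Let $2\le t\le t(j)$ and $y=t(j)-t$, and let $m\ge1$ be an integer. Bounding the minimum in (5) by the geometric mean gives

$$a_j(y+m)-a_j(y)\le\sqrt{a_j(y+m)}\sum_{l<k_t}H_{k_t}(j,l)\sqrt{a_l(m-t+t(l))}. \tag{10}$$

For $y\ge t(j)-1$, the left side is zero.

Take $y=0$, multiply by $\tau_j$ and sum over $j$. Cauchy–Schwarz and (4) give

$$\bar a(m)-\bar a(0)\le T\sqrt{m\,\bar a(m)\,\bar a(m-1)}.$$

By induction,

$$\bar a(m)\le C(m,T)\,\bar a(0). \tag{11}$$

**Step 4: Growth over all epochs.** Put $s=\frac12+\sigma$ and $\varpi_m=m^{-s}-(m+1)^{-s}$. For integers $y\ge0$ and $z\ge1$, define

$$r_j(y)=\sum_{m\ge1}\varpi_m\frac{a_j(y+m)-a_j(y)}{\sqrt{a_j(y+m)}},\qquad v_l(z)=\sum_{x\ge0}\varpi_{x+z}\sqrt{a_l(x)},$$

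with $0/0=0$. By (10),

$$r_j(t(j)-t)\le\sum_{l<k_t}H_{k_t}(j,l)\,v_l(t-t(l)).$$

Applying (4) and summing over $t$ gives $\sum_j\tau_j\|r_j\|^2\le T^2\sum_l\tau_l\|v_l\|^2$. We compare both sides with the finite quantity

$$Y=\int_1^\infty x^{-2s}\bar a(x)\,dx.$$

*Upper estimate.* We can write

$$v_l(z)=\varpi_z\sqrt{a_l(0)}+\int_1^\infty s(x+z)^{-s-1}\sqrt{a_l(x)}\,dx.$$

The integral decreases in $z$, so its $\ell^2$ norm over $z\ge1$ is at most its $L^2(0,\infty)$ norm. Substitute $x=zu$ and apply Minkowski's inequality. This bounds the latter norm by $K(\int_1^\infty x^{-2s}a_l(x)\,dx)^{1/2}$, where

$$K=s\int_0^\infty u^\sigma(1+u)^{-s-1}du=\sigma\mathrm B(\sigma,\tfrac12).$$

Consequently,

$$\Big(\sum_j\tau_j\|r_j\|^2\Big)^{1/2}\le T\big(K\sqrt Y+\sqrt{\bar a(0)}\big). \tag{12}$$

*Lower estimate.* Since $\Psi(\sigma)>T$, we can fix $\rho>1$ and $\chi$ such that

$$\frac{T\rho^\sigma K}{2\sigma}<\chi<\int_{1/\rho}^1\big(u(1-u)\big)^{-s}du. \tag{13}$$

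Let $x\ge1/\rho$ and $y=\lfloor x\rfloor$. The function $A\mapsto(A-a_j(y))/\sqrt A$ is increasing. Capping $a_j(y+m)$ at $a_j(\rho x)$ therefore gives

$$\begin{aligned}r_j(y)\sqrt{a_j(\rho x)}&\ge\sum_{m\ge1}\varpi_m\big(a_j(\min(y+m,\rho x))-a_j(y)\big)\\&=\sum_{y<h\le\rho x}(h-y)^{-s}\big(a_j(h)-a_j(h-1)\big),\end{aligned}$$

where $h$ runs over integers. Multiply by $\tau_jx^{-s}$, sum over $j$ and integrate over $x\ge1/\rho$. Cauchy–Schwarz yields

$$\rho^\sigma\sqrt Y\Big(\sum_j\tau_j\|r_j\|^2\Big)^{1/2}\ge\sum_{h\ge1}\big(\bar a(h)-\bar a(h-1)\big)\int_{h/\rho}^hx^{-s}(h-\lfloor x\rfloor)^{-s}dx.$$

By dominated convergence and (13), the last integral is at least $\chi h^{-2\sigma}$ for all $h>h_0$, where $h_0$ is a constant. Also,

$$2\sigma Y=\bar a(0)+\sum_{h\ge1}\big(\bar a(h)-\bar a(h-1)\big)h^{-2\sigma}.$$

Combining these facts with (12), we get

$$\chi\big(2\sigma Y-\bar a(h_0)\big)\le T\rho^\sigma\big(KY+\sqrt{Y\bar a(0)}\big).$$

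By (11) and the strict inequality in (13), $Y\le C\bar a(0)$. On the other hand, (9) gives $Y\ge(S')^{-2\sigma}\sum_j\tau_j/(2\sigma)$. The bound on $\bar a(0)$ in (9) completes the proof. ∎

### A.2. A Response to Every Price

Set

$$\Delta=2C_1\,w^{1+\kappa}S^{1+2\sigma}/\delta\ge1.$$

A *price* consists of nonnegative weights $\tau_j$, constant on epochs, and nonnegative numbers $m_{ij}$ for $0\le i\le n$, $1\le j\le n$, $i\ne j$. Put $m_{jj}=0$, $m_0=\sum_jm_{0j}$ and $U=\sum_j\tau_j$. We require the balance condition

$$\sum_{i\ge0}m_{ij}=\sum_{l\ge1}m_{jl}+m_0\mathbf 1_{j=1}\qquad(1\le j\le n). \tag{14}$$

Strictly positive prices exist. For example, take all $\tau_j=1$, $m_{j1}=2$ for $j\ge2$, and all other $m_{ij}=1$ with $i\ne j$.

For $g\in\mathbb R^n$, with the convention $g_0=0$, define

$$(\mathcal Lg)_j=\sum_{i\ge0}m_{ij}(g_j-g_i),$$

$$Q_k(g)=\frac12\sum_{i,j}m_{ij}(g_i-g_j)^2+(1-\delta)\sum_{j<k}\tau_jg_j^2-\delta\sum_{j\ge k}\tau_jg_j^2.$$

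In A.3, $g$ will list the gradient components along a direction that is hidden before step $k$ and revealed from then on.

**Proposition A.2.** *There is $B<\infty$ such that, for every price, some $k\le n$ and some $g$ with $\|g\|\le B$ satisfy*

$$(\mathcal Lg)_j=0\quad(j>k),\qquad Q_k(g)+U-\Delta m_0\le0.$$

*Proof.* By density and compactness, it suffices to treat strictly positive prices. Suppose the claim fails for every integer $B\ge1$, and choose a strictly positive failing price for each $B$.

Since $g=0$ fails, we may normalize so that $U=1$ and $m_0<1/\Delta$. Since vectors of norm $B$ fail,

$$Q_k(g)\ge-\|g\|^2/B^2\quad\text{whenever }(\mathcal Lg)_j=0\text{ for all }j>k.$$

The balance condition gives

$$\langle g,\mathcal Lg\rangle=\frac12\sum_{i,j}m_{ij}(g_i-g_j)^2+\frac12m_0g_1^2.$$

Let $J_k=\operatorname{diag}((1-\delta)\tau_j\mathbf 1_{j<k})$. For the same vectors $g$, it follows that

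$$\delta\sum_{j\ge k}\tau_jg_j^2\le\langle g,(\mathcal L+J_k)g\rangle+\|g\|^2/B^2. \tag{15}$$

The matrix $\mathcal L+J_k$ has negative off-diagonal entries, positive row sums and nonnegative column sums. Its inverse $G_k$ is therefore entrywise positive. The maximum principle, applied to this matrix and its transpose, gives

$$G_k(l,j)\le\min\{G_k(l,l),G_k(j,j)\}. \tag{16}$$

Define

$$P_k(j)=\min\{1,m_0G_k(j,j)\},\qquad H_k=G_kJ_k.$$

Since $(\mathcal L+J_k)\mathbf 1\ge J_k\mathbf 1$, the row sums of $H_k$ are at most one. We now check the hypotheses of Proposition A.1, up to errors that vanish as $B\to\infty$.

**Normalization.** By (14), $\mathbf 1^\top\mathcal L=m_0e_1^\top$, so $G_1(1,j)=1/m_0$. Then (16) gives $P_1(j)=1$.

**Monotonicity and (5).** For $i\le k$, the resolvent identity gives

$$G_i(j,j)-G_k(j,j)=\sum_{l=i}^{k-1}H_k(j,l)G_i(l,j).$$

Thus $P_k(j)$ is nonincreasing in $k$. Multiply the identity by $P_i(j)/G_i(j,j)$, which is at most $m_0$. The left side becomes at least $P_i(j)-P_k(j)$. By (16), each factor $G_i(l,j)$ becomes at most $\min\{P_i(l),P_i(j)\}$.

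**Condition (4).** Let $v$ be supported on $\{l<k\}$, and put $g=H_kv$. Then $(\mathcal L+J_k)g=J_kv$, so (15) applies. Moreover,

$$\langle g,J_kg\rangle\le\langle g,(\mathcal L+J_k)g\rangle=\langle g,J_kv\rangle.$$

Cauchy–Schwarz gives $\langle g,J_kv\rangle\le\langle v,J_kv\rangle$. Hence (4) holds with additive error at most $n\|v\|_\infty^2/(\delta B^2)$.

**Condition (6).** Apply (15) with $k=j$ and $g=G_je_j/G_j(j,j)$. The entries of $g$ lie in $[0,1]$, and $g_j=1$. We get $\delta\tau_j\le1/G_j(j,j)+n/B^2$, so

$$\tau_jP_j(j)\le(\Delta^{-1}+nB^{-2})/\delta.$$

The numbers $\tau_j$, $P_k(j)$ and $H_k(j,l)$ all lie in $[0,1]$. With $n$ fixed, pass to a convergent subsequence as $B\to\infty$. The limit satisfies Proposition A.1 with $\lambda=1/(\delta\Delta)$ and $\sum_j\tau_j=1$. That proposition gives $1\le1/2$, a contradiction. ∎

### A.3. Proof of Theorem 3.3

Translation and rescaling preserve continuity of the optimizer, so assume $\theta_1=0$, $L=1$ and $R=4\Delta$. We use two published results.

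- **Interpolation** (Taylor et al., 2017). Finitely many triples $(\theta_i,g_i,f_i)$ are points, gradients and values of a convex function on $\mathbb R^d$ with $1$-Lipschitz gradient if and only if, for all $i,j$,
$$f_j\ge f_i+\langle g_i,\theta_j-\theta_i\rangle+\tfrac12\|g_i-g_j\|^2. \tag{17}$$
- **Fixed points** (Kakutani, 1941). A correspondence from a nonempty compact convex subset of Euclidean space to itself has a fixed point if its graph is closed and its values are nonempty and convex.

**Step 1: A family of candidate runs.** Take $B$ from Proposition A.2. Let $\mathcal G$ consist of the tuples $\Gamma=(\Gamma_1,\dots,\Gamma_n)$ of positive semidefinite $n\times n$ matrices with $\sum_k\operatorname{tr}\Gamma_k\le B^2$.

Put $X_1=0$. Recursively, let $X_{k+1}$ be the maximum of $\|\mathcal A_k\|$ over inputs with $|f_j|\le BX_j$ and $\|\tilde g_j\|\le B$. Let $\mathcal F=\prod_k[-BX_k,BX_k]$. The set $\mathcal K=\mathcal G\times\mathcal F$ is compact and convex, of dimension at most $n^3+n$.

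Fix $\epsilon>0$. We construct, continuously in $(\Gamma,\mathbf f)\in\mathcal K$, isometries $E_k:\mathbb R^n\to\mathbb R^d$ with mutually orthogonal ranges, together with

$$\tilde g_k=\sum_{i\le k}E_i\Gamma_i^{1/2}e_k,\qquad\theta_{k+1}=\mathcal A_k(f_1,\tilde g_1,\dots,f_k,\tilde g_k),$$

such that

$$\|E_k^\top\theta_j\|\le\epsilon\qquad(j\le k). \tag{18}$$

Suppose $E_1,\dots,E_{k-1}$, and hence $\theta_1,\dots,\theta_k$, have been constructed. Every vector bundle over the contractible compact set $\mathcal K$ is trivial. We may therefore identify the orthogonal complement of the earlier ranges with $\mathbb R^{d'}$, continuously and isometrically, where $d'\ge d-n^2$.

The projections of $\theta_1,\dots,\theta_k$ form a continuous $d'\times k$ matrix. Approximate it uniformly by a polynomial map and add a small generic constant matrix. Matrices of rank below $k$ have codimension $d'-k+1>n^3+n$. The result can thus be chosen to have rank $k$ throughout $\mathcal K$, with each column within $\epsilon$ of the original.

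The orthogonal complements of its column spaces form another trivial bundle, of rank at least $n$. Take $n$ orthonormal sections as the columns of $E_k$. This proves (18).

Finally, set $g_j=\sum_{k=1}^nE_k\Gamma_k^{1/2}e_j$. Then $\|g_j\|,\|\tilde g_j\|\le B$ and $\|\theta_j\|\le X_j$.

**Step 2: The priced violation.** For $i,j\ge1$, put

$$c_{ij}=\langle g_i,\theta_j-\theta_i\rangle+\tfrac12\|g_i-g_j\|^2,\qquad c_{0j}=\tfrac12\|g_j\|^2-\Delta.$$

Let $\mathcal P$ be the polytope of prices whose entries sum to one. For $p\in\mathcal P$, define

$$\Lambda(p;\Gamma,\mathbf f)=\sum_{i,j}m_{ij}c_{ij}+\sum_j\tau_j\big(\|\tilde g_j-g_j\|^2+1-\delta\|g_j\|^2\big).$$

Identify $Q_k$ with its symmetric matrix. Using (14), $\theta_1=0$ and the orthogonality of the ranges of the $E_k$, we get

$$\Lambda=-\sum_j\langle(\mathcal Lg)_j,\theta_j\rangle+\sum_k\operatorname{tr}(Q_k\Gamma_k)+U-\Delta m_0. \tag{19}$$

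Let $\mathcal R(p)$ consist of those $\Gamma\in\mathcal G$ for which

$$e_j^\top\mathcal L\Gamma_k=0\quad(j>k),\qquad\sum_k\operatorname{tr}(Q_k\Gamma_k)+U-\Delta m_0\le0.$$

This correspondence has convex values and a closed graph. Its values are nonempty: take $k$ and $g$ from Proposition A.2, set $\Gamma_k=gg^\top$, and let the other matrices vanish.

If $\Gamma\in\mathcal R(p)$, then also $e_j^\top\mathcal L\Gamma_k^{1/2}=0$ for $j>k$. Hence $(\mathcal Lg)_j$ lies in the sum of the ranges of the $E_k$ with $k\ge j$. By (18) and (19),

$$\Lambda(p;\Gamma,\mathbf f)\le C'\epsilon\qquad\text{whenever }\Gamma\in\mathcal R(p), \tag{20}$$

where $C'$ depends only on $n$ and $B$.

**Step 3: The fixed point.** Map $(p,\Gamma,\mathbf f)\in\mathcal P\times\mathcal K$ to the set of triples $(p',\Gamma',\mathbf f')$ such that:

- $p'$ maximizes $\Lambda(\cdot\,;\Gamma,\mathbf f)$ over $\mathcal P$;
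- $\Gamma'\in\mathcal R(p)$;
- $\mathbf f'$ minimizes $\max_{i,j}\{f'_i-f'_j+c_{ij}(\Gamma,\mathbf f)\}$ over $\mathcal F$, where $f'_0:=f'_1$.

Kakutani's theorem applies. At a fixed point, (20) gives $\Lambda\le C'\epsilon$ for *every* price in $\mathcal P$.

Let $\epsilon\to0$ along a subsequence on which the bounded data $(\theta_k,g_k,\tilde g_k,f_k)$ converge. By continuity, the limit obeys the optimizer's recursion and has $\Lambda\le0$ for every price. Its value vector $\mathbf f$ still solves the minimization in the third condition.

Prices with $m=0$ show that every epoch $I$ satisfies

$$\sum_{k\in I}\big(\|\tilde g_k-g_k\|^2+1\big)\le\delta\sum_{k\in I}\|g_k\|^2. \tag{21}$$

Prices with $\tau=0$ show that $\sum m_{ij}c_{ij}\le0$ whenever (14) holds. Condition (14) says exactly that $\sum m_{ij}(f'_i-f'_j)$ vanishes for all $\mathbf f'$. By Farkas' lemma, the system $f'_i-f'_j+c_{ij}\le0$ has a solution, which we normalize by $f'_1=0$.

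This solution satisfies $\langle g_1,\theta_k\rangle\le f'_k\le\langle g_k,\theta_k\rangle$, so it lies in $\mathcal F$. By minimality, $\mathbf f$ solves the same system. Thus the data satisfy (17), and

$$f_1=0,\qquad f_k\ge\tfrac12\|g_k\|^2-\Delta. \tag{22}$$

**Step 4: Placing the minimizer.** Choose a unit vector $u$ orthogonal to all $\theta_k,g_k,\tilde g_k$. Consider the triples $(\theta_k,g_k+u,f_k)$ together with $(\theta^*,0,f^*)$, where

$$\theta^*=-g_1-(2\Delta+1)u,\qquad f^*=-2\Delta-\tfrac12.$$

Adding $u$ does not change (17) among the iterates. The inequality from $\theta^*$ to $\theta_k$ is $f_k\ge f^*+\frac12\|g_k+u\|^2$, which follows from (22). For the reverse inequality, (17) with $j=1$ gives $f_k-\langle g_k,\theta_k\rangle\le-\frac12\|g_k-g_1\|^2$. Therefore

$$f_k+\langle g_k+u,\theta^*-\theta_k\rangle+\tfrac12\|g_k+u\|^2\le-\tfrac12\|g_1\|^2-2\Delta-\tfrac12\le f^*.$$

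The interpolation theorem now supplies the loss $f$, with minimizer $\theta^*$. The run is admissible by (21).

By (22), $\|g_1\|^2\le2\Delta$, so $\|\theta^*\|^2\le2\Delta+(2\Delta+1)^2\le R^2$. Finally, for every $k\le n$,

$$f(\theta_k)-f^*\ge\Delta=\frac{LR^2}{16\Delta}.$$

This proves the theorem with $c=\delta/(32C_1)$. ∎

### A.4. Proof of Theorem 3.4

Assume $L=1$ and $\theta_1=0$. Constants now depend only on $\delta$ and $\nu$. Write $\beta=a+\nu$, where $a=1$ in the convex case and $a=1+\nu$ in the quadratic case.

Put $r=1-q$, $\gamma=\sqrt q$ and $\omega_k=\gamma^{-k}$. For $k\le N$, let $g_k=\nabla f(\theta_k)$ and

$$h_k=\omega_kg_k,\qquad\varepsilon_k=\omega_k(\tilde g_k-g_k),\qquad y_k=\omega_k\theta_k,\qquad y_k^*=\omega_k\theta^*.$$

Let $Z$ be the one-step delay and $D=I-\gamma Z$. Powers of $D$ are defined by the binomial series. On the first $N$ steps, Algorithm 1 reads

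$$y=-\eta(I-D)D^{-\beta}(h+\varepsilon). \tag{23}$$

By (1), $\|\varepsilon\|\le\sqrt\delta\,q^{-w/2}\|h\|$. For $c_0$ small and $N_0$ large, this gives

$$\|\varepsilon\|\le(\sqrt\delta+\mu)\|h\|\le\|h\|. \tag{24}$$

**Step 1: A convexity inequality.** With the inner product taken over $k\le N$, we claim that

$$\langle D^\nu h,\ D^a(y-y^*-h)\rangle\ge0. \tag{25}$$

Suppose first that $f$ is quadratic with Hessian $0\preceq H\preceq I$, and $a=1+\nu$. The left side is $\langle v,Dv\rangle$ with $v=(H-H^2)^{1/2}D^\nu(y-y^*)$. It is nonnegative because $\|\gamma Z\|\le1$.

In the convex case, put $z_j=\theta_j-\theta^*-g_j$ and $\Omega=\operatorname{diag}(\omega)$. The left side is $\sum_{i,j}M_{ij}\langle g_i,z_j\rangle$, where

$$M=\Omega(D^\nu)^\top D\,\Omega.$$

Write $(1-x)^\nu=\sum_m\ell_mx^m$. For $m\ge1$, the $\ell_m$ are negative and decrease in absolute value. All partial sums of $(\ell_m)$ are positive. These facts give three properties of $M$.

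- **Off-diagonal entries are nonpositive.** For $j>i$, the $(i,j)$ entry of $(D^\nu)^\top D$ is $\gamma^{j-i}(\ell_{j-i}-q\ell_{j-i+1}\mathbf 1_{j<N})\le0$. It is $-\gamma$ for $j=i-1$ and zero for $j<i-1$.
- **Row sums are nonnegative.** We have $D\omega=r\omega+\gamma e_1$, $(D^\nu)^\top e_1=e_1$, and $((D^\nu)^\top\omega)_i=\omega_i\sum_{m\le N-i}\ell_m>0$.
- **Column sums are nonnegative.** We have $(D^\nu\omega)_j=\omega_j\sum_{m<j}\ell_mq^m$. The last sum is positive and decreasing in $j$, so $D^\top D^\nu\omega\ge0$.

Put $\phi_j=f(\theta_j)-f^*-\frac12\|g_j\|^2$. By (17), including the minimizer,

$$\phi_j\ge0,\qquad\langle g_i,z_i\rangle\ge\phi_i,\qquad\langle g_i,z_i-z_j\rangle\ge\phi_i-\phi_j.$$

Therefore

$$\begin{aligned}\sum_{i,j}M_{ij}\langle g_i,z_j\rangle&=\sum_{i\ne j}(-M_{ij})\langle g_i,z_i-z_j\rangle+\sum_i(M\mathbf 1)_i\langle g_i,z_i\rangle\\&\ge\sum_{i,j}M_{ij}\phi_j\ \ge\ 0.\end{aligned}$$

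This proves (25).

**Step 2: Bounding the gradients.** Let $W=\|(D^\nu)^\top D^a\omega\|$, computed with $N\times N$ matrices. Extend $h$ to all $k\ge1$ by requiring $(D^\nu h)_k=0$ for $k>N$, and extend $\varepsilon$ by zero. The extended $h$ is square summable because $\gamma<1$, and (24) remains valid.

Substituting (23) into (25) gives

$$\eta\langle D^\nu h,D^{-\nu}(h+\varepsilon)\rangle+\langle D^\nu h,D^ah\rangle\le\eta\langle D^\nu h,D^{1-\nu}(h+\varepsilon)\rangle+RW\|h\|.$$

The inner products may now be taken over all $k\ge1$. The Fourier symbol $\zeta$ of $D$ satisfies $|1-\zeta|<1$. Hence $|\arg\zeta|<\pi/2$, $|\zeta|\le2$ and $\operatorname{Re}\zeta\ge|\zeta|^2/2$.

We may assume $h\ne0$. Put $t=\|Dh\|/\|h\|$. Parseval's identity gives three estimates.

- The first term on the left is at least $\eta(\cos\pi\nu-\sqrt\delta-\mu)\|h\|^2=\eta\mu\|h\|^2$.
- The second has a symbol with real part $|\zeta|^\beta\cos((a-\nu)\arg\zeta)\ge|\zeta|^{\beta+1}/2\ge|\zeta|^4/8$. By Jensen's inequality, this term is at least $t^4\|h\|^2/8$.
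- The first term on the right is at most $2\eta t\|h\|^2$.

If $t\le\mu/4$, then $2\eta t\le\eta\mu/2$. If $t>\mu/4$, the choice of $\eta$ gives $2\eta t\le t^4/8$. In both cases,

$$\|h\|\le\frac{2RW}{\eta\mu}. \tag{26}$$

**Step 3: Bounding the loss.** Let $\ell'_m$ be the coefficients of $(1-x)^a$. Then

$$(D^a\omega)_k=r^a\omega_k-\omega_k\sum_{m\ge k}\ell'_mq^m.$$

The last term is $O(k^{-a})$, so its $\ell^2$ norm is bounded. Next, $\sum_{m\le j}\ell_m=O((j+1)^{-\nu})$ and $\nu<1/2$, so

$$\|(D^\nu)^\top\omega\|^2\le Cq^{-N}\sum_{j\ge0}q^j(j+1)^{-2\nu}\le Cq^{-N}r^{2\nu-1}.$$

Since $\|D^\nu\|\le2$, we obtain $W\le C(\gamma^{-N}r^{\beta-1/2}+1)$. Our choice of $q$ ensures that $\gamma^{-N}\ge N^{3/2}$ and $\|\omega\|^2\ge q^{-N}/(2r)$. Hence $W\le Cr^\beta\|\omega\|$.

By (26), $\|h\|\le CRr^\beta\|\omega\|$. By (23) and $\|D^{-\beta}\|\le(2/r)^\beta$, we also have $\|y-y^*\|\le CR\|\omega\|$ on the first $N$ steps. Convexity now gives

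$$f(\theta_{N+1})-f^*\le\frac{\sum_{k\le N}\omega_k^2\langle g_k,\theta_k-\theta^*\rangle}{\|\omega\|^2}\le\frac{\|h\|\,\|y-y^*\|}{\|\omega\|^2}\le CR^2r^\beta.$$

Since $r=3(\log N)/N$, the theorem follows. ∎
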